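\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\title{Privacy Mechanism Design With Direct Access to the Private Data: Bounds With a Vanishing Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An agent sees private data $X$ and useful data $Y$, and releases $U$ so as to maximize $I(Y;U)$ subject to $I(X;U)\le\epsilon$. For $\epsilon>0$, the known upper and lower bounds on the optimal utility can be arbitrarily far apart. We give an explicit upper bound and a mechanism that comes within $\ln(1+\epsilon)/\epsilon$ nats of it for every source. The gap is at most one nat, and it vanishes as $\epsilon$ grows, uniformly over all distributions and alphabets. This error term is asymptotically sharp, including its constant, as $\epsilon\to0$ and as $\epsilon\to\infty$.

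It follows that the optimal utility equals $H(Y|X)+\epsilon$ minus a rate-distortion function of the information density, up to a uniformly vanishing error. For non-singular memoryless sources we obtain the unnormalized optimal utility in closed form, up to $o(1)$, for every leakage budget that tends to infinity.
\end{abstract}

\section{Introduction}
An agent holds two correlated random variables (RVs): useful data $Y$, which a user wants to learn, and private data $X$, which should stay hidden. The agent sees both and releases a RV $U$. The utility is $I(Y;U)$, and the leakage $I(X;U)$ may not exceed a budget $\epsilon$. The largest possible utility is denoted by $h_\epsilon(P_{XY})$. We write $I=I(X;Y)$.

In \cite{funnel,asoodeh,rassouli}, this trade-off is studied for an agent who sees only $Y$. In \cite{shkel}, the agent also sees $X$, and the Functional Representation Lemma (FRL) is used to bound $h_0$. In \cite{zos22,zos24}, leakage is allowed and it is shown that $h_\epsilon\le H(Y|X)+\epsilon$. Lower bounds are obtained there by attaching a randomized response to the output of the FRL, or of the Strong Functional Representation Lemma (SFRL) of \cite{sfrl}. In \cite[Theorem~1]{source}, which is our starting point, Zamani, Oechtering and Skoglund improve these lower bounds by randomizing over only one component of $X$.

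Most later progress concerns $\epsilon=0$. In \cite{layered,li26}, the SFRL is sharpened, and \cite{li26} finds its optimal constant. In \cite{fair}, a sharpened SFRL is combined with randomization to allow leakage. In \cite{ring,flamich}, it is shown that the functional information $I_F$, which goes back to \cite[Proposition~1]{sfrl} and \cite{goc}, determines the best functional representation to within one nat. In \cite{coban}, it is shown that deciding whether the utility $H(Y|X)$ is attainable with zero leakage is NP-complete. Inserting these results into the constructions of \cite{source} still leaves an unbounded gap for $\epsilon>0$, as we show in Section~\ref{sec:comp}.

In the present work, we replace both sides of \cite[Theorem~1]{source}. We define a function $\Delta(\epsilon)$, computed by sorting and taking planar convex hulls, and prove that
\begin{align*}
0\le H(Y|X)+\epsilon-\Delta(\epsilon)-h_\epsilon(P_{XY})\le\frac{\ln(1+\epsilon)}{\epsilon}.
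\end{align*}
Because the error vanishes, the bounds yield limits that no constant-gap estimate can give. We derive a rate-distortion formula valid for all sources, and the constant term of $h_\epsilon$ for memoryless sources. At $\epsilon=0$ our bounds reduce to those of \cite{ring,flamich}, so the contribution concerns positive leakage.

Several ingredients come from earlier work. The mechanism is a race of exponential clocks, as in the Poisson functional representation \cite{sfrl}. At zero leakage it is essentially the ring toss code of \cite{ring}. The convex hull step is an instance of the lexicographically optimal base of a polymatroid \cite{fujishige}. Time sharing with $U=Y$ is used in \cite{asoodeh}, and the one-sided distortion measure appears in \cite{verdu}. Our extremal sources adapt the random subsets of \cite[Theorem~10]{li26}.

\section{System Model and Problem Formulation}
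The alphabet $\mathcal X$ is finite, $\mathcal Y$ is finite or countable, and every letter has positive probability. We assume $H(Y)<\infty$, since otherwise $h_\epsilon=\infty$ by the FRL. Information is measured in nats, and $\imath(x;y)=\ln\frac{P_{X|Y}(x|y)}{P_X(x)}$. The problem is
\begin{align}
h_\epsilon(P_{XY})=\sup_{P_{U|XY}:\ I(X;U)\le\epsilon}I(Y;U).
\end{align}
We allow $U$ to take values in any standard Borel space. Finite alphabets give the same supremum, because finite quantizations of $U$ approach its utility and do not increase its leakage. For $\epsilon\ge I$ the choice $U=Y$ is optimal, so we take $0\le\epsilon<I$.

Define $\loss(U)=H(Y|X,U)+I(X;U|Y)$. As in \cite{shkel,source}, the chain rule gives
\begin{align}\label{key}
I(Y;U)=H(Y|X)+I(X;U)-\loss(U).
\end{align}
Hence $h_\epsilon\le U_1^\epsilon:=H(Y|X)+\epsilon$. (The sign of $\epsilon$ in this bound is misprinted in \cite{source}.)

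\begin{remark}\label{share}\normalfont
If $I(X;U)\le\epsilon$, then $h_\epsilon\ge U_1^\epsilon-\loss(U)$. To see this, toss an independent public coin, and release $Y$ with probability $q$ and $U$ otherwise. The leakage is $(1-q)I(X;U)+qI$ and the loss is $(1-q)\loss(U)$. Choose $q$ so that the leakage is $\epsilon$, and apply \eqref{key}.
\end{remark}

We repeatedly use the Gibbs inequality: for distributions $\nu,\pi$ and a function $f\ge0$,
\begin{align}\label{gibbs}
\E_\nu\ln f\le D(\nu\|\pi)+\ln\E_\pi f,\quad\text{with equality if }\nu\propto f\pi.
\end{align}

\section{Main Results}
We first define the quantities in the bounds and prove four lemmas. The main theorem and its consequences follow.

Fix $y$ and $\theta\in(0,1]$. List the support of $P_{X|Y=y}$ as $x_1,\dots,x_m$ in nonincreasing order of $\imath(x;y)$. Put
\begin{align*}
A_k=\{x_1,\dots,x_k\},\qquad a_k=P_{X|Y}(A_k|y),\qquad b_k=P_X(A_k),\qquad 0\le k\le m.
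\end{align*}
Let $F$ be the largest convex function on $[0,1]$ with $F(a_k)\le b_k^\theta$ for all $k$. It is affine on each $[a_{k-1},a_k]$, with slope
\begin{align}\label{slope}
\sigma_k=\max_{0\le i<k}\ \min_{k\le j\le m}\ \frac{b_j^\theta-b_i^\theta}{a_j-a_i}.
\end{align}
Set $\sigma_{m+1}=\infty$, and call $k\ge1$ a \emph{corner} if $\sigma_k<\sigma_{k+1}$. We have $F(a_k)=b_k^\theta$ at $k=0$ and at every corner. If $\imath(x_k;y)=\imath(x_{k+1};y)$, then $k$ is not a corner, by concavity of $t^\theta$. So the order of tied letters is immaterial.

Write $\sigma(x_k,y)=\sigma_k$, with $\sigma=0$ off the support, and let
\begin{align*}
\mu_y(x)=\sigma(x,y)P_{X|Y}(x|y),\qquad \psi(\theta)=\E\ln\sigma(X,Y).
\end{align*}
Since $\sigma_1\ge\min_xP_X(x)$ and $\E[\sigma(X,Y)|Y]\le1$, the RV $\ln\sigma(X,Y)$ is integrable and $\psi\le0$. Throughout, $s>0$ and $\theta<1$ are linked by $\theta=s/(1+s)$. Define
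\begin{align}\label{defK}
K(s)=sI+(1+s)\,\psi\Big(\frac{s}{1+s}\Big),\qquad \Delta(\epsilon)=\sup_{s>0}\{K(s)-s\epsilon\}.
\end{align}

\begin{lemma}\label{sets}
For every $y$ and $S\subseteq\mathcal X$ we have $\mu_y(S)\le P_X(S)^\theta$. Equality holds if $S=A_k$ for a corner $k$.
\end{lemma}
\begin{proof}
The equality follows from $\mu_y(A_k)=F(a_k)$. Let $\beta$ be the linear interpolation of the points $(a_k,b_k)$. On each $[a_{k-1},a_k]$, the function $\beta^\theta$ is concave and $F$ is affine, so $F\le\beta^\theta$. The Neyman--Pearson lemma gives $\beta(P_{X|Y}(S|y))\le P_X(S)$. Hence $F(P_{X|Y}(S|y))\le P_X(S)^\theta$ for every set $S$.

Let $i<k$ be consecutive elements of the list formed by $0$ and the corners, and let $S'=S\cap(A_k\setminus A_i)$. Since $F$ is affine on $[a_i,a_k]$,
\begin{align*}
\mu_y(S')&=F\big(P_{X|Y}(A_i\cup S'|y)\big)-F(a_i)\le\big(b_i+P_X(S')\big)^\theta-b_i^\theta\\
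&\le P_X(S\cap A_k)^\theta-P_X(S\cap A_i)^\theta.
\end{align*}
The last step uses concavity of $t^\theta$ and $P_X(S\cap A_i)\le b_i$. Summing over the pairs $(i,k)$ proves the claim.
\end{proof}

The next lemma is the converse.

\begin{lemma}\label{converse}
Fix $s>0$. Let $g_y(x)=\mu_y(x)/P_X(x)$ and $M=\sup_w\E[\max_yw_y^{1-\theta}g_y(X)]$, where $w$ ranges over distributions on $\mathcal Y$. Then $M\le1$ and
\begin{align}\label{conv}
h_\epsilon(P_{XY})\le U_1^\epsilon-\big(K(s)-s\epsilon\big)+(1+s)\ln M.
\end{align}
\end{lemma}
\begin{proof}
Put $f_w(x)=\max_yw_y^{1-\theta}g_y(x)$. The maximum exists because $g_y(x)\le1/P_X(x)$ and $w$ is summable. Partition $\mathcal X$ into sets $S_y$ according to a maximizing $y$. Lemma~\ref{sets} and H\"older's inequality give
\begin{align*}
\E f_w(X)=\sum_yw_y^{1-\theta}\mu_y(S_y)\le\sum_yw_y^{1-\theta}P_X(S_y)^\theta\le1.
\end{align*}
Now take any $U$. Given $U=u$, let $w=P_{Y|U=u}$. By \eqref{gibbs},
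\begin{align*}
\E\big[\ln\big(w_Y^{1-\theta}g_Y(X)\big)\,\big|\,U=u\big]\le\E[\ln f_w(X)|U=u]\le D(P_{X|U=u}\|P_X)+\ln M.
\end{align*}
Since $\E\ln g_Y(X)=I+\psi(\theta)$, averaging over $u$ gives
\begin{align*}
I+\psi(\theta)-(1-\theta)H(Y|U)\le I(X;U)+\ln M.
\end{align*}
Multiply by $1+s=1/(1-\theta)$ and use $I(X;U)\le\epsilon$. We obtain $H(Y|U)\ge I+K(s)-(1+s)(\epsilon+\ln M)$, which is \eqref{conv}.
\end{proof}

For achievability we refine $Y$ by a random \emph{layer} $J$, drawn according to
\begin{align}\label{layer}
\PP(J=k|X=x_i,Y=y)=\sigma_i\Big(\frac1{\sigma_k}-\frac1{\sigma_{k+1}}\Big),\qquad i\le k\le m.
\end{align}
Only corners have positive probability. Let $Z=(Y,J)$. For $z=(y,k)$ write $A_z=A_k$, $p_z=b_k$ and $\pi_z=P_X(\cdot|A_z)$. By \eqref{layer} and Lemma~\ref{sets}, the posterior $\nu_z=P_{X|Z=z}$ equals $\mu_y/p_z^\theta$ on $A_z$ and vanishes elsewhere. Define
\begin{align}\label{dr}
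d_\theta=I(X;J|Y),\qquad r_\theta=\E D(\nu_Z\|\pi_Z)=I+d_\theta+\E\ln p_Z.
\end{align}
Part (b) of the next lemma bounds $r_\theta$ independently of the source. This is what makes the final gap vanish.

\begin{lemma}\label{layers}
Let $\theta\in(0,1]$.
\begin{itemize}
\item[(a)] $K(s')\le d_\theta+s'r_\theta$ for all $s'>0$, with equality if $\theta=s'/(1+s')$.
\item[(b)] $0\le r_\theta\le1/\theta-1+\ln\theta$.
\item[(c)] $d_\theta$ and $r_\theta$ are continuous in $\theta$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Let $T$ be any discrete RV, and let $S_{y,t}$ be sets with $X\in S_{Y,T}$ almost surely. Apply \eqref{gibbs} with $\nu=P_{X|Y=y,T=t}$, $\pi=P_{X|Y=y}$ and $f=\sigma(\cdot,y)\mathbf 1_{S_{y,t}}$, where $\sigma$ is computed at $\theta'=s'/(1+s')$. Lemma~\ref{sets} gives $\psi(\theta')\le I(X;T|Y)+\theta'\E\ln P_X(S_{Y,T})$, that is,
\begin{align}\label{var}
K(s')\le I(X;T|Y)+s'\big(I+I(X;T|Y)+\E\ln P_X(S_{Y,T})\big).
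\end{align}
Take $T=J$ and $S_z=A_z$. When $\theta'=\theta$, both \eqref{gibbs} and Lemma~\ref{sets} hold with equality.

(b) By Lemma~\ref{sets}, $\nu_z(S)\le\pi_z(S)^\theta$ for all $S\subseteq A_z$. Let $f$ be the nonincreasing rearrangement on $[0,1]$ of $\nu_z/\pi_z$ under $\pi_z$. It is a positive step function. We have $\int_0^tf\le t^\theta$ at its breakpoints, and hence for all $t$ by concavity, with equality at $t=1$. Let $f_0(t)=\theta t^{\theta-1}$. Then
\begin{align*}
D(\nu_z\|\pi_z)=\int_0^1f\ln f\le\int_0^1f_0\ln f\le\int_0^1f_0\ln f_0=\frac1\theta-1+\ln\theta.
\end{align*}
The first inequality follows by summation by parts, as $\ln f$ is nonincreasing. The second is $D(f_0\|f)\ge0$.

(c) For each $y$, the kernel \eqref{layer} is continuous in $\theta$ by \eqref{slope}. The quantities $I(X;J|Y=y)$ and $|\ln p_z|$ are at most $-\ln\min_xP_X(x)$. Dominated convergence in \eqref{dr} completes the proof.
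\end{proof}

By Lemma~\ref{layers}, $K$ is nonnegative and concave, and has a supergradient $r_\theta\in[0,1/s]$ at $s$. In particular, $K(s)-s\epsilon$ is nonincreasing for $s\ge1/\epsilon$. Also $r_1=0$, so $d_\theta\le K(s)\le d_1$, and continuity gives $\Delta(0)=d_1$.

We now hide the layer in a race of exponential clocks.

\begin{lemma}\label{race}
For every $\theta\in(0,1]$ there is a RV $U$ such that
\begin{align*}
H(Y|X,U)=0,\qquad I(X;U)\le r_\theta+\theta-1-\ln\theta,\qquad I(X;U|Y)\le d_\theta+\theta.
\end{align*}
\end{lemma}
\begin{proof}
For $z$ in the support of $Z$, put $\rho_z=P_Z(z)/p_z$, and let $\Lambda(x)=\sum_{z:\,x\in A_z}\rho_z$. Then $\E\Lambda(X)=\sum_z\rho_zp_z=1$. Let $E_z$ be exponential with rate $\rho_z$, and let $\tau$ be exponential with mean $\theta$. These RVs are independent of each other and of $(X,Z)$. Release $U=(U_z)_z$, where
\begin{align*}
U_z=\begin{cases}\tau,&z=Z,\\ \tau+E_z,&z\ne Z,\ X\in A_z,\\ E_z,&X\notin A_z.\end{cases}
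\end{align*}
Almost surely, $Z$ is the unique minimizer of $U_z$ among those $z$ with $X\in A_z$. Thus $Z$, and hence $Y$, is a function of $(X,U)$.

Let $Q$ be the law of $(E_z)_z$, and let $Q_z$ be its law after coordinate $z$ is replaced by $\tau$. Adding $t$ to independent exponential RVs has the same effect on their law as conditioning them all to exceed $t$. Therefore
\begin{align}\label{density}
\frac{dP_{U|X=x,Z=z}}{dQ_z}(u)=e^{(\Lambda(x)-\rho_z)u_z}\,\mathbf 1\{u_{z'}>u_z\text{ for all }z'\ne z\text{ with }x\in A_{z'}\}.
\end{align}
It follows that
\begin{align*}
I(X;U|Z)\le\E D(P_{U|X,Z}\|Q_Z)=\E[\tau(\Lambda(X)-\rho_Z)]\le\theta,
\end{align*}
and so $I(X;U|Y)\le I(X;J|Y)+I(X;U|Z)\le d_\theta+\theta$.

For fixed $x$, the events in \eqref{density} are disjoint for different $z$. Moreover, $dQ_z/dQ=(\theta\rho_z)^{-1}e^{(\rho_z-1/\theta)u_z}$. Hence, almost surely,
\begin{align*}
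\frac{dP_{U|X}}{dQ}(U)=\frac{P_{Z|X}(Z|X)}{\theta\rho_Z}\,e^{(\Lambda(X)-1/\theta)\tau}.
\end{align*}
Taking the expected logarithm gives
\begin{align*}
I(X;U)\le\E D(P_{U|X}\|Q)=I(X;Z)+\E\ln p_Z-\ln\theta+\theta-1.
\end{align*}
Since $I(X;Z)=I+d_\theta$, the first two terms add up to $r_\theta$.
\end{proof}

We can now state the main result. At $\epsilon=0$, the ratio $\ln(1+\epsilon)/\epsilon$ is read as $1$.

\begin{theorem}\label{main}
For every $P_{XY}$ and every $0\le\epsilon<I(X;Y)$,
\begin{align*}
L_6^\epsilon\le h_\epsilon(P_{XY})\le U_2^\epsilon\le U_1^\epsilon,
\end{align*}
where
\begin{align*}
U_2^\epsilon=H(Y|X)+\epsilon-\Delta(\epsilon),\qquad L_6^\epsilon=U_2^\epsilon-\frac{\ln(1+\epsilon)}{\epsilon}.
\end{align*}
\end{theorem}
\begin{proof}
Lemma~\ref{converse} gives $h_\epsilon\le U_2^\epsilon$. Since $K\ge0$, letting $s\to0$ in \eqref{defK} shows that $\Delta(\epsilon)\ge0$.

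For the lower bound, let $\lambda(\theta)=r_\theta+\theta-1-\ln\theta$. By Lemma~\ref{layers}, $\lambda$ is continuous, $\lambda(1)=0$, and $\lambda(\theta)\to\infty$ as $\theta\to0$. Choose $\theta$ with $\lambda(\theta)=\epsilon$. The RV $U$ of Lemma~\ref{race} has leakage at most $\epsilon$ and loss at most $d_\theta+\theta$.

If $\epsilon=0$, then $\theta=1$, and the loss is at most $\Delta(0)+1$. If $\epsilon>0$, then $\theta<1$, and Lemma~\ref{layers}(b) gives
\begin{align*}
\epsilon=\lambda(\theta)\le\frac{(1-\theta)^2}{\theta}\le\frac1s.
\end{align*}
By Lemma~\ref{layers}(a) and the identity $s(1-\theta)=\theta$,
\begin{align*}
d_\theta+\theta&=K(s)-s(\epsilon+1-\theta+\ln\theta)+\theta\\
&=K(s)-s\epsilon+s\ln(1+1/s)\le\Delta(\epsilon)+\frac{\ln(1+\epsilon)}{\epsilon}.
\end{align*}
The last step holds because $s\ln(1+1/s)$ is increasing and $s\le1/\epsilon$. Remark~\ref{share} completes the proof.
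\end{proof}

\begin{remark}\normalfont
For finite alphabets, after one sort for each $y$, evaluating $K(s)$ takes $O(|\mathcal X||\mathcal Y|)$ operations on real numbers. Finding $\Delta(\epsilon)$ is then a concave maximization in one variable. The mechanism uses at most $|\mathcal X||\mathcal Y|$ clocks.
\end{remark}

The next theorem shows that the error term describes the worst-case accuracy of $U_2^\epsilon$ at both ends of the range. The proof is in Appendix~A.

\begin{theorem}\label{sharp}
Let $\Gamma(\epsilon)$ be the supremum of $U_2^\epsilon-h_\epsilon(P_{XY})$ over finite-alphabet sources with $I(X;Y)>\epsilon$. Then $\Gamma(0)=1$, and
\begin{align*}
\Gamma(\epsilon)=(1-o(1))\,\frac{\ln(1+\epsilon)}{\epsilon}\qquad\text{both as }\epsilon\to0\text{ and as }\epsilon\to\infty.
\end{align*}
\end{theorem}

We next identify the loss of an optimal mechanism. Define
\begin{align*}
R(\epsilon)=\inf\big\{I(X;T|Y):\ T\le\imath(X;Y)\text{ a.s.},\ \E[\imath(X;Y)-T]\le\epsilon\big\}.
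\end{align*}
This is the rate needed to approximate the information density from below with mean error $\epsilon$, when $Y$ is known at both ends. The following result is proved in Appendix~B.

\begin{theorem}\label{rd}
There are absolute constants $c_1,c_2$ such that, for every $P_{XY}$ and every $c_1\le\epsilon<I(X;Y)$,
\begin{align*}
\big|h_\epsilon(P_{XY})-\big(H(Y|X)+\epsilon-R(\epsilon)\big)\big|\le c_2\,\frac{\ln\epsilon}{\epsilon}.
\end{align*}
\end{theorem}

Finally, we consider $n$ independent copies of a source. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. For $z\in\mathbb R$, set
\begin{align}
\delta(z)&=z\Phi(z)+\varphi(z)+\frac{\Phi(z)(1-\Phi(z))}{\varphi(z)},\nonumber\\
G(\delta(z))&=-\ln\Phi(z)-\tfrac12\big[(1+z^2)(1-\Phi(z))-z\varphi(z)\big].\label{G}
\end{align}
Appendix~C shows that this defines a function $G$ on $(0,\infty)$, and proves the following.

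\begin{theorem}\label{iid}
Let $\mathcal Y$ be finite, and let the source be non-singular, that is, $V=\E[\Var(\imath(X;Y)|Y)]>0$. For every sequence $\epsilon_n\to\infty$ with $\epsilon_n<nI(X;Y)$,
\begin{align*}
h_{\epsilon_n}(P_{XY}^{\otimes n})=nH(Y|X)+\epsilon_n-G\Big(\frac{\epsilon_n}{\sqrt{nV}}\Big)+o(1).
\end{align*}
If also $\epsilon_n=o(\sqrt n)$, then $G(\epsilon_n/\sqrt{nV})=\frac12\ln\frac{2\pi nV}{e\,\epsilon_n^2}+o(1)$.
\end{theorem}

\section{Comparison}\label{sec:comp}
The five lower bounds of \cite[Theorem~1]{source} can be written as $L_i^\epsilon=U_1^\epsilon-\ell_i$, where
\begin{align*}
\ell_1&=H(X|Y),&\ell_2&=\alpha H(X|Y)+(1-\alpha)\xi,&\ell_3&=(1-\epsilon/I)\big(H(Y|X)-g_0\big),\\
\ell_4&=\xi+\alpha_2H(X_2|Y),&\ell_5&=\alpha_2H(X|Y)+(1-\alpha_2)\xi.
\end{align*}
Here $\xi$ is the SFRL term, which in bits is $\log_2(I+1)+4$. The number $g_0\le h_0$ is the best utility at zero leakage under the Markov chain $X-Y-U$. The randomization probabilities are $\alpha=\epsilon/H(X)$ and $\alpha_2=\epsilon/H(X_2)\le1$, and $\ell_4,\ell_5$ are minimized over representations $X=(X_1,X_2)$. We compare the bounds in five scenarios.

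\textbf{Scenario 1 (zero leakage):} At $\theta=1$ we have $\sigma_k=e^{-\imath(x_k;y)}$. With $w_y(t)=P_X\{x:e^{\imath(x;y)}\ge t\}$, equation \eqref{layer} gives
\begin{align*}
-\E\ln p_Z=-\E\int_0^\infty w_Y(t)\ln w_Y(t)\,dt,
\end{align*}
which is the functional information $I_F$. Since $r_1=0$, we get $\Delta(0)=I_F-I$. Theorem~\ref{main} becomes $H(Y)-I_F-1\le h_0\le H(Y)-I_F$, in agreement with \cite[Theorem~1]{flamich}. At this endpoint the lower bound from \cite[Theorem~8]{li26} is at least as good as ours, and can exceed it by up to Euler's constant.

\textbf{Scenario 2 (lower bounds for an arbitrary source):} In bits, $I_F-I\le\log_2(I+1)+1$ \cite[Proposition~3]{flamich}. Hence $U_1^\epsilon-L_6^\epsilon\le\Delta(0)+1<\xi$. Each of $\ell_2,\ell_4,\ell_5$ is at least $\min\{\ell_1,\xi\}$, so
\begin{align*}
\max\{L_1^\epsilon,L_6^\epsilon\}\ge\max\{L_2^\epsilon,L_4^\epsilon,L_5^\epsilon\}
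\end{align*}
for every source. The bounds $L_1^\epsilon$ and $L_3^\epsilon$ can exceed $L_6^\epsilon$, but no valid lower bound can do so by more than $\ln(1+\epsilon)/\epsilon$.

\textbf{Scenario 3 (upper bounds for an arbitrary source):} Let $S_y$ be the support of $P_{X|Y=y}$, and let $\epsilon_0=I+\E\ln P_X(S_Y)$. Taking $T$ constant in \eqref{var} gives $K(s)\le s\epsilon_0$. For each $y$, the only corner is $m$ once $\theta$ is small enough. So $r_\theta\to\epsilon_0$ as $\theta\to0$, by dominated convergence. Since $K(s)\ge sr_\theta$, we conclude that $U_2^\epsilon<U_1^\epsilon$ if and only if $\epsilon<\epsilon_0$. If $P_{XY}$ has full support, then $\epsilon_0=I$, and the improvement is strict on the whole range.

\textbf{Scenario 4 (symmetric channels):} Let $X$ be uniform on $N$ letters. Let $Y=X$ with probability $a\in(1/N,1)$, and otherwise let $Y$ be uniform on the other letters. The only possible corners are $1$ and $N$. Release an erasure symbol if $J=1$, and release $Y$ otherwise. Given an erasure, $X=Y$ is uniform. This mechanism therefore has leakage $r_\theta$ and loss $d_\theta$. By Scenario~3 and continuity, we can choose $\theta$ with $r_\theta=\epsilon$, and then $d_\theta=\Delta(\epsilon)$ by Lemma~\ref{layers}. Thus $h_\epsilon=U_2^\epsilon$ for all $0\le\epsilon<I$.

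\textbf{Scenario 5 (memoryless sources):} Both $H(X|Y)$ and $\xi$ are at least $H(Y|X)-h_0$, by the FRL and the SFRL. Hence
\begin{align}\label{old}
\ell_i\ge(1-\epsilon/I)\big(H(Y|X)-h_0\big)\ge(1-\epsilon/I)\,\Delta(0),\qquad1\le i\le5.
\end{align}
This remains true if $\xi$ is replaced by any other upper bound on $H(Y|X)-h_0$, such as those of \cite{layered,li26,ring,flamich}.

Now take $P_{XY}^{\otimes n}$ with $V>0$, and $\epsilon=\delta\sqrt{nV}$ for a fixed $\delta>0$. Theorems~\ref{main} and~\ref{iid} give $\Delta(0)\ge\Delta(\ln n)=(\frac12-o(1))\ln n$, consistent with the zero-leakage redundancy in \cite{sriramu}. By \eqref{old} and Theorem~\ref{iid}, all these earlier bounds lie at least $(\frac12-o(1))\ln n$ below $h_\epsilon$. In contrast, $L_6^\epsilon$ and $U_2^\epsilon$ are within $o(1)$ of it. For example, $z=0$ in \eqref{G} gives $\delta\approx1.026$, and for this budget $U_1^\epsilon-h_\epsilon\to\ln2-\frac14$.

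\section{Conclusion}
The privacy-utility trade-off with observable private data is determined, for every source, to within $\ln(1+\epsilon)/\epsilon$ nats by an explicit formula. This error term is asymptotically sharp for the formula, at small and at large leakage. For large budgets, the distance from $H(Y|X)+\epsilon$ is a one-sided rate-distortion function of the information density, up to a vanishing error. For non-singular memoryless sources it has a closed-form Gaussian limit.

\section*{Appendix A}
\subsection*{Proof of Theorem~\ref{sharp}:}
Theorem~\ref{main} gives $\Gamma(\epsilon)\le\ln(1+\epsilon)/\epsilon$, so only lower bounds are needed.

\emph{The sources.} Fix integers $B\ge2$ and $m\ge1$, and let $N=B^{m+1}$. Draw a level $k$ uniformly from $\{1,\dots,m\}$. Let $X$ be a uniform subset of $\{1,\dots,N\}$ of size $B^k$, and let $Y$ be uniform on $X$. Then $Y$ is uniform and independent of the level, $\imath(X;Y)=(m+1-k)\ln B$, and $I=\frac{m+1}2\ln B$.

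We group tied letters by level. For every $y$, the function $F$ is the lower convex hull of $(0,0)$ and the points $(k/m,b_k^\theta)$, where
\begin{align*}
b_k=\frac1{mN}\sum_{j=1}^kB^j\in\Big[\frac{B^k}{mN},\frac{B^k}N\Big].
\end{align*}
Write $F_k=F(k/m)$. In Lemma~\ref{converse} we have $g_y(x)=g(x)\mathbf 1\{y\in x\}$, where $g$ depends only on $|x|$. By symmetry we may take $w_1\ge w_2\ge\cdots$ in the definition of $M$. Then
\begin{align*}
\E\max_yw_y^{1-\theta}g_y(X)=\sum_iq_iw_i^{1-\theta}\le\Big(\sum_iq_i^{1/\theta}\Big)^\theta,\qquad q_i=\E[g(X)\mathbf 1\{\min X=i\}].
\end{align*}
The measure $\mu_i$ gives mass $F_k-F_{k-1}$ to level $k$. Given level $k$ and $i\in X$, the probability that $\min X=i$ is at most $e^{-(B^k-1)(i-1)/N}$. Hence $q_i\le f((i-1)/N)$, where
\begin{align*}
f(t)=\sum_{k=1}^m(F_k-F_{k-1})\,e^{-(B^k-1)t}.
\end{align*}
Since $f$ is decreasing and $f(0)^{1/\theta}=b_m\le1/B$,
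\begin{align}\label{Mbound}
M^{1/\theta}\le\frac1B+N\int_0^\infty f(t)^{1/\theta}\,dt.
\end{align}
Note that the last term of \eqref{conv} equals $s\ln M^{1/\theta}$.

\emph{Small leakage.} Take $m=1$. Then $\psi(\theta)=-\theta I$, so $K\equiv0$ and $\Delta\equiv0$. The right side of \eqref{Mbound} is $1/B+\theta B/(B-1)$. Letting $B\to\infty$ in \eqref{conv} gives $\Gamma(\epsilon)\ge s\ln(1+1/s)-s\epsilon$ for every $s>0$. Since $s\ln(1+1/s)\to1$ as $s\to\infty$, we obtain $\Gamma(0)=1$ and $\Gamma(\epsilon)\to1$ as $\epsilon\to0$.

\emph{Large leakage: choice of the source.} Fix $m\ge21$, and let $c=1-3/\ln m>0$. Put $s=u/\ln B$ for a fixed $u>0$, and let $B\to\infty$. Then $b_k^\theta\to e^{-u(m+1-k)}$. By \eqref{slope}, $K(u/\ln B)$ converges to a limit $\kappa(u)$. This limit is concave, and $0\le\kappa(u)\le u(m+1)/2$ because $0\le K(s)\le sI$. In particular, $\kappa(1/m)\le1$.

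At $u=1$ the limiting ordinates $0,e^{-m},\dots,e^{-1}$ have increasing increments. The $k$th slope is therefore at least $m(1-e^{-1})e^{-(m+1-k)}$, which gives $\kappa(1)\ge\ln m-1$. Thus $\kappa(1)-\kappa(1/m)>\int_{1/m}^1(c/u)\,du$. Consequently, there is a point of differentiability $u_0\in(1/m,1)$ with $\kappa'(u_0)>c/u_0$.

Now let $\epsilon\to\infty$ and choose $B=\lceil e^{u_0\epsilon/c}\rceil$. Then
\begin{align*}
\frac{\epsilon}{\ln B}\to\frac c{u_0}<\kappa'(u_0)\le\frac{\kappa(u_0)}{u_0}\le\frac{m+1}2,
\end{align*}
so $\epsilon<I$ eventually. Fix $u_1>u_0$ with $\kappa(u_1)-\kappa(u_0)>(u_1-u_0)c/u_0$. For large $\epsilon$, the concave function $K(s)-s\epsilon$ is larger at $u_1/\ln B$ than at $u_0/\ln B$. It is nonincreasing beyond $1/\epsilon$. Hence it has a maximizer $s$ with
\begin{align}\label{srange}
\frac{c-o(1)}{\epsilon}=\frac{u_0}{\ln B}\le s\le\frac1\epsilon.
\end{align}
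We use this $s$ from now on. Then $\theta\to0$, and $\theta\ln B$ stays between two positive constants. Implied constants below may depend on $m$.

\emph{Large leakage: the integral.} Let $t_k=1/(\theta(B^k-1))$ for $1\le k\le m$, and let $t_{m+1}=0$. For $t\in[t_{k+1},t_k]$, put $v=(B^k-1)t\le1/\theta$. Then
\begin{align*}
f(t)\le F_k-(F_k-F_{k-1})(1-e^{-v})+F_me^{-1/\theta}.
\end{align*}
Convexity gives $F_k-F_{k-1}\ge F_k/m$. Also $F_k\le b_k^\theta$ and $F_m\le B^{m\theta}b_k^\theta=O(b_k^\theta)$. Thus, for large $\epsilon$,
\begin{align*}
f(t)^{1/\theta}\le b_k\Big(1-\frac{1-e^{-v}}m+O(e^{-1/\theta})\Big)^{1/\theta}\le2b_k\exp\Big(-\frac{\min\{v,1\}}{2m\theta}\Big).
\end{align*}
Since $Nb_k\le B^k$, this interval contributes at most
\begin{align*}
\frac{2B^k}{B^k-1}\Big(2m\theta+\frac1\theta e^{-1/(2m\theta)}\Big)=O(\theta)
\end{align*}
to \eqref{Mbound}. On $[t_1,\infty)$ we use $f(t)\le b_m^\theta e^{-(B-1)t}$, and the contribution is at most $\theta B^me^{-1/\theta^2}=o(\theta)$. Finally, $1/B=o(\theta)$. Hence $M^{1/\theta}=O(\theta)$. By \eqref{conv} and \eqref{srange},
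\begin{align*}
\Gamma(\epsilon)\ge-s\ln M^{1/\theta}\ge(c-o(1))\frac{\ln\epsilon}{\epsilon}.
\end{align*}
Letting $m\to\infty$, so that $c\to1$, completes the proof. \qed

\section*{Appendix B}
\subsection*{Proof of Theorem~\ref{rd}:}
For an integrable real RV $W$, define
\begin{align*}
C_W(s)=\inf\{I(W;T)+s\,\E[W-T]:\ T\le W\text{ a.s.}\}.
\end{align*}
Let $W_y$ have the law of $\imath(X;y)$ given $Y=y$, and put $\widetilde K(s)=\sum_yP_Y(y)C_{W_y}(s)$. In the definition of $R$, nothing is lost by drawing $T$ from $(\imath(X;Y),Y)$. Hence $\widetilde K(s)=\inf_{\epsilon\ge0}\{R(\epsilon)+s\epsilon\}$, and $\widetilde K$ is concave. The function $R$ is finite, convex and nonincreasing, so
\begin{align}\label{dual}
R(\epsilon)=\sup_{s>0}\{\widetilde K(s)-s\epsilon\},\qquad\epsilon>0.
\end{align}
We will show that, for every source and every $s>0$,
\begin{align}\label{close}
K(s)-2s\le\widetilde K(s)\le K(s)+3s+2s\ln(1+1/s).
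\end{align}

\emph{The left inequality.} Let $T\le\imath(X;Y)$ be integrable, and let $T'=\lfloor T\rfloor$. Then $H(T')<\infty$. For $t\in\mathbb Z$, put $S_{y,t}=\{x:\imath(x;y)\ge t\}$. We have
\begin{align*}
\sum_{t\in\mathbb Z}e^tP_X(S_{y,t})\le\frac e{e-1}\sum_xP_X(x)e^{\imath(x;y)}=\frac e{e-1}<e.
\end{align*}
Jensen's inequality, applied to $e^{T'}P_X(S_{Y,T'})/P_{T'|Y}(T'|Y)$, gives $\E\ln P_X(S_{Y,T'})\le1-\E T'-H(T'|Y)$. Insert this in \eqref{var} and use $I(X;T'|Y)\le H(T'|Y)$. We obtain
\begin{align*}
K(s)\le I(X;T'|Y)+s(I-\E T'+1)\le I(X;T|Y)+s\,\E[\imath(X;Y)-T]+2s.
\end{align*}
Taking the infimum over $T$ proves the left inequality.

\emph{A correction step.} Let $T_0$ be any integrable RV jointly distributed with $W$, and let $\eta>0$. Put $N=\lfloor(T_0-W)^+/\eta\rfloor$ and $T=T_0-\eta(N+1)$. Then $T\le W$ and $I(W;T)\le I(W;T_0)+H(N)$. If $\E N\le v$, comparison with the geometric distribution gives $H(N)\le\chi(v):=\ln(1+v)+v\ln(1+1/v)$. Thus
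\begin{align}\label{repair}
C_W(s)\le I(W;T_0)+s\,\E[W-T_0]+s\eta(1+v)+\chi(v).
\end{align}

\emph{The right inequality.} Use the layer \eqref{layer}, and put $T_0=-(1-\theta)\ln p_Z-\ln\sigma_J$. This is a function of $Z$. From the formula for $\nu_z$,
\begin{align*}
\imath(X;Y)-T_0=\ln\frac{\nu_Z(X)}{\pi_Z(X)}+\ln\frac{\sigma_J}{\sigma(X,Y)}.
\end{align*}
The first term has mean $r_\theta$. Given $Z$, it is at most $-t$ with probability at most $e^{-t}$, by Markov's inequality. The second term is nonnegative. By \eqref{layer}, it exceeds $t$ with probability at most $e^{-t}$, so its mean is at most $1$.

Take $\eta=\ln(1+1/s)$. Given $Y=y$, we have $\E N\le\sum_{j\ge1}e^{-j\eta}=s$. Apply \eqref{repair} with $v=s$ for each $y$, and average:
\begin{align*}
\widetilde K(s)\le d_\theta+s(r_\theta+1)+s\eta(1+s)+\ln(1+s)+s\eta\le K(s)+3s+2s\eta.
\end{align*}
The last step uses Lemma~\ref{layers}(a) and $s\eta\le1$. This proves \eqref{close}.

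\emph{Conclusion.} The supergradient bound $r_\theta\le1/s$ gives $K(2/\epsilon)-K(1/\epsilon)\le\ln2$. By \eqref{close}, $\widetilde K(2/\epsilon)-\widetilde K(1/\epsilon)<1$ once $\epsilon$ exceeds an absolute constant. By concavity, the suprema in both \eqref{defK} and \eqref{dual} may then be restricted to $s\le2/\epsilon$. On that range, \eqref{close} gives $|K-\widetilde K|=O(\ln\epsilon/\epsilon)$ with an absolute constant. The same bound holds for $|\Delta(\epsilon)-R(\epsilon)|$, and Theorem~\ref{main} completes the proof. \qed

\section*{Appendix C}
\subsection*{Proof of Theorem~\ref{iid}:}
\emph{The Gaussian problem.} Let $W$ be standard normal, and write $C(t)=C_W(t)$ with $C(0)=0$. By symmetry, $C(t)=\inf\{I(W;T)+t\,\E T:T\ge W\}$. Every $t>0$ can be written as $t=\varphi(z)/\Phi(z)$ with $z\in\mathbb R$, and
\begin{align}\label{trunc}
z+t=\E[z-W|W\le z]>0,\qquad1-t(z+t)=\Var(W|W\le z)>0.
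\end{align}
Put $\bar w=\max\{w,z\}$ and $f(w)=te^{t\bar w}/\varphi(\bar w)$. By \eqref{trunc}, $f$ is nondecreasing, and it tends to infinity. Moreover,
\begin{align*}
\int_{-\infty}^cf\varphi=e^{tc}\quad(c\ge z),\qquad\int_{-\infty}^cf\varphi=e^{tz}\frac{\Phi(c)}{\Phi(z)}\le e^{tc}\quad(c<z).
\end{align*}
The inequality holds because $\ln\Phi$ is concave with slope $t$ at $z$. Applying \eqref{gibbs} given $T=c$, with the function $f\mathbf 1_{(-\infty,c]}$, shows that $I(W;T)+t\,\E T\ge\E\ln f(W)$ whenever $T\ge W$.

Now draw $T\ge\bar W$ according to $\PP(T>c|W=w)=f(w)/f(c)$ for $c\ge\bar w$. Given $T=c$, the density of $W$ is proportional to $f\varphi$ on $(-\infty,c]$. So this $T$ achieves equality and is optimal. For $c\ge z$ we have $\PP(T>c)=1-\Phi(c)+\varphi(c)/t$. Hence
\begin{align}
\E T&=\E\bar W+\frac{1-\Phi(z)}t=\delta(z),\nonumber\\
I(W;T)&=\E\ln f(W)-t\,\E T=\ln(t\sqrt{2\pi})+\tfrac12\E\bar W^2-(1-\Phi(z)).\label{IG}
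\end{align}
Since $\E\bar W^2=z^2\Phi(z)+1-\Phi(z)+z\varphi(z)$, the quantity \eqref{IG} equals the right side of \eqref{G}.

The same $T$ is feasible for every other parameter $t'$. Thus $\delta(z)$ is a supergradient at $t$ of the concave function $C$. By \eqref{trunc},
\begin{align}\label{tdelta}
t\,\delta(z)=1-\Phi(z)+\Phi(z)\,t(z+t)\in[1-\Phi(z),1].
\end{align}
The continuous positive function $\delta(z)$ therefore tends to $0$ as $z\to-\infty$. It tends to $\infty$ as $z\to\infty$, so it takes every positive value. It follows that $G$ is well defined on $(0,\infty)$, and
\begin{align}\label{Gdual}
G(\delta)=\sup_{t>0}\{C(t)-t\delta\}=\sup_{0<t\le1/\delta}\{C(t)-t\delta\}.
\end{align}
From \eqref{tdelta} we also get
\begin{align}\label{lip}
0\le C(t')-C(t)\le\ln(t'/t),\qquad0<t\le t'.
\end{align}
As $\delta\to0$, we have $z\to-\infty$ and $t\delta\to1$. Then \eqref{IG} gives $G(\delta)=\frac12\ln\frac{2\pi}{e\delta^2}+o(1)$, which is the last claim of the theorem.

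\emph{Gaussian approximation.} Suppose that $W_1$ and $W_2$ have equal means and can be coupled with $\E|W_1-W_2|\le\omega$. Let $T_0\le W_2$ be integrable and conditionally independent of $W_1$ given $W_2$. Then $I(W_1;T_0)\le I(W_2;T_0)$ and $\E(T_0-W_1)^+\le\omega$. Apply \eqref{repair} with $\eta=s^{-1/2}$ and $v=\omega\sqrt s$, and then exchange the roles of $W_1$ and $W_2$. This gives
\begin{align}\label{stable}
|C_{W_1}(s)-C_{W_2}(s)|\le\sqrt s+\omega s+\chi(\omega\sqrt s).
\end{align}

We use the mean central limit theorem \cite{goldstein}. It states that if $\zeta_i$ are independent and centered, with total variance $v>0$, then $\sum_i\zeta_i$ can be coupled with a $\mathcal N(0,v)$ RV so that their mean absolute difference is at most $v^{-1}\sum_i\E|\zeta_i|^3$.

Given $Y^n=y^n$, the information density is a sum of independent terms with total variance $V(y^n)=\sum_i\Var(\imath(X;Y)|Y=y_i)$. The centered terms are bounded by a constant $\omega$ that depends only on $P_{XY}$, so the coupling distance is at most $\omega$. If $V(y^n)=0$, the sum is constant and no approximation is needed.

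Let $K_n$ and $\Delta_n$ be the functions \eqref{defK} for $P_{XY}^{\otimes n}$. A normal RV of variance $v$ has $C_W(s)=C(s\sqrt v)$. By \eqref{close} and \eqref{stable},
\begin{align*}
K_n(s)=\E\,C\big(s\sqrt{V(Y^n)}\big)+o(1),\qquad\text{uniformly for }0<s\le1/\epsilon_n.
\end{align*}
By Chebyshev's inequality, $|V(Y^n)-nV|\le n^{3/4}$ outside an event of probability $O(n^{-1/2})$. When this inequality holds, \eqref{lip} shows that $C(s\sqrt{V(Y^n)})$ and $C(s\sqrt{nV})$ differ by $O(n^{-1/4})$. Both are always $O(\ln n)$, again by \eqref{lip}. Hence $K_n(s)=C(s\sqrt{nV})+o(1)$ uniformly on the same range. By \eqref{Gdual},
\begin{align*}
\Delta_n(\epsilon_n)=\sup_{0<s\le1/\epsilon_n}\{K_n(s)-s\epsilon_n\}=G\Big(\frac{\epsilon_n}{\sqrt{nV}}\Big)+o(1).
\end{align*}
Since $\ln(1+\epsilon_n)/\epsilon_n\to0$, Theorem~\ref{main} completes the proof. \qed

\end{document}
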